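\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\tO}{\widetilde{O}}
\title{\bf The mean-field underdamped Langevin algorithm\\ and its spurious phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex, entropy regularized mean-field objective has one minimizer, and the mean-field underdamped Langevin dynamics converges to it. We ask whether its discretization, run with a fixed stepsize $h$, also has a single limit. At a fixed condition number in dimension $d$, the answer changes at $h=d^{-1/2+o(1)}$. Below this threshold the algorithm converges exponentially fast to a unique fixed point, with no weak interaction assumption. Above it, there are convex, smooth and well-conditioned objectives for which the algorithm has two stable fixed points a constant distance apart. The $N$-particle algorithm then remembers its initialization for $e^{cN}$ steps. In particular, no dimension-free stepsize preserves the uniqueness that convexity gives in continuous time.
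\end{abstract}

\section{Introduction}
Training a wide two-layer network, fitting a density by maximum mean discrepancy (MMD) and sampling by kernel Stein discrepancy (KSD) all amount to minimizing a convex functional of a probability measure. With entropic regularization and a uniform log-Sobolev inequality, the associated Langevin dynamics converges exponentially fast to the minimizer, both without momentum \cite{Chizat,NWS} and with it \cite{CLRW}. The interaction may be arbitrarily strong, because convexity excludes phase transitions.

Fu and Wilson \cite{FW} discretize the underdamped dynamics with an exponential integrator. This gives the mean-field underdamped Langevin algorithm (MULA) and its $N$-particle version (N-ULA). They bound the distance to the minimizer by comparing path laws, so their error bound grows with the time horizon. Analyses of other schemes are uniform in time \cite{NWS,SWN,MS}, but end at an error floor that depends on the stepsize. None of these bounds says whether the iterates converge, or whether two runs with different initializations agree in the end.

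The usual arguments do not settle this. For a linear objective MULA is an ordinary Markov chain with a positive transition density, so it has at most one invariant law. For a nonlinear objective it is a nonlinear recursion on measures. Convexity enters the continuous-time theory through the decay of the free energy, and the free energy need not decay along MULA.

\subsubsection*{A summary of our work}
We ask: \emph{for which stepsizes does convexity still force MULA to have a single limit?} We determine the exponent of the dimension in the answer. Let $\kappa$ denote the condition number.
\begin{enumerate}
\item For $h\le d^{-1/2}/\mathrm{poly}(\kappa,\log d)$, MULA has a unique fixed point and converges to it exponentially fast. N-ULA converges to the same law, however the numbers of steps and particles tend to infinity (Theorem~\ref{thm:unique} and Corollary~\ref{cor:particles}).
\item For every small $h\ge d^{-1/2+\eta}$, uniqueness fails for some convex objective with $\kappa=O(1)$. On that objective N-ULA needs $e^{cN}$ steps to forget its initialization (Theorem~\ref{thm:transition}).
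\item As a first step, we bound the energy gap of MULA uniformly in time (Theorem~\ref{thm:gap}). This removes the extra growth and moment assumptions in \cite{FW} and lowers their iteration count from $\tO(\kappa^2d^{1/2}/\epsilon)$ to $\tO(\kappa^{3/2}d^{1/2}/\epsilon)$.
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:prelim} gives the setting and related work. Section~\ref{sec:main} states the results and sketches the proofs, and Section~\ref{sec:app} applies them. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\Ptwo$ for the probability measures with finite second moment. We write $W_p$ for Wasserstein distances, $\KL$ for relative entropy, and $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$. The integral of $f$ against $\mu$ is $\mu(f)$. Points of phase space are $z=(x,v)\in\R^{2d}$, and $\mu^X$ is the position marginal of $\mu$. The last grid time before $t$ is $\underline t=h\lfloor t/h\rfloor$. The letters $c,C$ denote positive universal constants that may change from line to line.

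\subsection{Background}
Let $F:\Ptwo(\R^d)\to\R$ have first variation $U_\rho=\frac{\delta F}{\delta\rho}(\rho,\cdot)$. The free energy is
\[
\mathcal F(\mu)=F(\mu^X)+\int\tfrac12|v|^2\,\dd\mu+\int\mu\log\mu .
\]
We denote its minimizer by $\mu_*$ and put $\rho_*=\mu_*^X$, $U_*=U_{\rho_*}$ and $\G=\mathcal F-\mathcal F(\mu_*)$. With $\mu_t=\mathrm{Law}(x_t,v_t)$, the mean-field underdamped Langevin dynamics is
\begin{equation}\tag{MULD}
\dd x_t=v_t\,\dd t,\qquad \dd v_t=-\gamma v_t\,\dd t-\nabla U_{\mu_t^X}(x_t)\,\dd t+\sqrt{2\gamma}\,\dd\mathrm B_t .
\end{equation}
The algorithm of \cite{FW} freezes the force during each step:
\begin{equation}\tag{MULA}
\dd x_t=v_t\,\dd t,\qquad \dd v_t=-\gamma v_t\,\dd t-\nabla U_{\mu_{\underline t}^X}(x_{\underline t})\,\dd t+\sqrt{2\gamma}\,\dd\mathrm B_t .
\end{equation}
Let $\M$ be the map $\mu_0\mapsto\mu_h$. A \emph{fixed point} of MULA is a law $\pi\in\Ptwo(\R^{2d})$ with $\M\pi=\pi$. N-ULA runs $N$ particles with independent noises and replaces $\mu^X_{\underline t}$ by their empirical measure.

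\subsection{Definitions and assumptions}
The proximal Gibbs distribution of $\mu$ is $\hat\mu\propto\exp(-U_{\mu^X}(x)-|v|^2/2)$. We use only the three assumptions of the continuous-time theory \cite{CLRW}.
\begin{assumption}[Convexity]\label{as:convex}
$F$ is convex along linear interpolations of measures.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
For some $\mathscr L\ge1$ and all $\rho,\rho',x,x'$,
\[
|\nabla U_\rho(x)-\nabla U_{\rho'}(x')|\le\mathscr L\,(W_1(\rho,\rho')+|x-x'|).
\]
\end{assumption}
\begin{assumption}[LSI]\label{as:lsi}
For some $\mathscr C\in(0,1]$, every $\hat\mu$ satisfies $\KL(\nu\|\hat\mu)\le\frac1{2\mathscr C}\E_\nu|\nabla\log(\nu/\hat\mu)|^2$ for all $\nu$.
\end{assumption}
Put $\kappa=\mathscr L/\mathscr C$ and take $\gamma=\sqrt{\mathscr L}$, as in \cite{FW}. Multiplying position and time by $\sqrt{\mathscr L}$ reduces to
\[
\mathscr L=\gamma=1,\qquad\mathscr C=1/\kappa,
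\]
which we assume from now on. In the original units, read $h\sqrt{\mathscr L}$ for $h$. One step with frozen gradient $b$ is then
\begin{equation}\label{eq:step}
x^+=x+\varphi_0v-\varphi_1b+\text{noise},\qquad v^+=\varphi_2v-\varphi_0b+\text{noise},
\end{equation}
where $\varphi_2=e^{-h}$, $\varphi_0=1-\varphi_2$, $\varphi_1=h-\varphi_0$, and the noise is a nondegenerate Gaussian on $\R^{2d}$.

\subsection{Related work}
For convex $F$, the continuous-time particle system approaches $\mu_*$ at a rate independent of $N$ \cite{CLRW}. Under further conditions it satisfies a log-Sobolev inequality uniformly in $N$ \cite{CNZ,Wang}. Accelerated continuous-time rates are known for convex potentials \cite{Lu} and displacement convex energies \cite{Mon}.

In discrete time, the closest work is by Monmarch\'e and Schuh \cite{MS}. For a splitting scheme, and assuming four derivatives, they prove a time-uniform entropy bound that allows strong interactions. Like the bounds of \cite{NWS,SWN}, it has an error floor at fixed $h$. Kook et al.\ \cite{Kook} obtain sampling guarantees by applying standard samplers to the $N$-particle Gibbs measure. Convergence of a mean-field scheme to its own equilibrium is known under displacement convexity, monotonicity or weak interaction; see for example \cite{Malrieu,BS,SW,WW}. We know of no earlier result of this kind under Assumptions~\ref{as:convex}--\ref{as:lsi}, and of no earlier counterexample.

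Several of our tools are borrowed. Shifting a trajectory and paying for it by Girsanov's theorem goes back, for kinetic equations, to \cite{GW}; see also \cite{CLRW,ACZ}. We use the weighted norms of \cite{HM}, the corrector of \cite{DMS} and the smoothing functional of \cite{Herau}. Adding the potential of a monotone feedback to a quadratic Lyapunov function is Popov's method \cite{Popov}. In the counterexample, the view of time-step error as a nonequilibrium drive comes from \cite{SCC}, and transport by a position-dependent temperature from \cite{Buttiker}. The expansion of invariant laws in $h$ follows \cite{TT,LMS}.

\section{Fixed points of the mean-field underdamped Langevin algorithm}\label{sec:main}
\subsection{Convergence analysis}
The first result keeps the iterates near the minimizer for all time.

\begin{theorem}[Energy gap]\label{thm:gap}
Let Assumptions~\ref{as:convex}--\ref{as:lsi} hold and let $h\le c\kappa^{-1/2}$. For every $\mu_0\in\Ptwo(\R^{2d})$ and $kh\ge2$,
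\[
\KL(\M^k\mu_0\|\mu_*)\le\G(\M^k\mu_0)\le Ce^{-ckh/\kappa}\,W_2^2(\mu_0,\mu_*)+C\kappa h^2d .
\]
\end{theorem}

The next result shows that the iterates converge.

\begin{theorem}[Unique limit]\label{thm:unique}
Let Assumptions~\ref{as:convex}--\ref{as:lsi} hold, put $\Lambda=\log(e\kappa d)$, and let
\begin{equation}\label{eq:h}
h\le\frac{c}{\Lambda^2(\kappa^4\sqrt d+\kappa^{17})}.
\end{equation}
Then MULA has exactly one fixed point $\pi$. It satisfies $\G(\pi)\le C\kappa h^2d$, and for every $\mu_0\in\Ptwo(\R^{2d})$ and $k\ge0$,
\[
\|\M^k\mu_0-\pi\|_\TV\le C\Big(1+\frac{W_2(\mu_0,\mu_*)}h\Big)\exp\Big(-\frac{ckh}{\kappa\Lambda^2}\Big).
\]
Also $W_1(\M^k\mu_0,\pi)\to0$, uniformly over $W_2$-bounded sets of initial laws.
\end{theorem}

\begin{corollary}[N-particle algorithm]\label{cor:particles}
In the setting of Theorem~\ref{thm:unique}, let $\mu^N_k$ be the empirical measure of N-ULA in phase space after $k$ steps. If $\sup_N\E\,\mu_0^N(|z|^2)<\infty$, then $\E\,W_1(\mu_k^N,\pi)\to0$ as $\min(k,N)\to\infty$.
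\end{corollary}

The factor $\sqrt d$ in \eqref{eq:h} cannot be replaced by a smaller power of $d$. Let $\ell$ be the Huber loss, so that $\ell'(t)=\max(-1,\min(t,1))$.

\begin{theorem}[Spurious phase transition]\label{thm:transition}
There is a universal constant $\kappa_0$ with the following property. For every $\eta>0$ there is $h_0>0$ such that, whenever $h\le h_0$ and $d\ge h^{-2-\eta}$, there is an objective
\begin{equation}\label{eq:F}
F(\rho)=\rho(V)+\ell(\rho(\phi)),\qquad|\phi|\le22,
\end{equation}
which satisfies Assumptions~\ref{as:convex}--\ref{as:lsi} with $\mathscr L=1$ and $\kappa=\kappa_0$, and for which the following hold.
\begin{enumerate}
\item The minimizer has $\mu_*(\phi)=0$, but MULA has fixed points $\pi_+,\pi_-$ with $\pi_+(\phi)\ge2$ and $\pi_-(\phi)\le-2$.
\item If $\|\mu_0-\pi_\pm\|_\TV\le1/44$, then $\M^k\mu_0\to\pi_\pm$ in total variation.
\item N-ULA started from $\pi_\pm^{\otimes N}$ satisfies $\pm\mu_k^N(\phi)\ge1$ for all $k\le e^{cN}$, with probability at least $1-2e^{-cN}$.
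\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Stepsize}&\textbf{Conclusion for MULA}\\
\midrule
Fu and Wilson \cite{FW}&$\widetilde\Theta(\epsilon/\sqrt d)$&$\epsilon$-close to $\mu_*$ at a prescribed time\\
Theorem~\ref{thm:gap}&$O(\epsilon/\sqrt d)$&$\epsilon$-close to $\mu_*$ at all large times\\
Theorem~\ref{thm:unique}&$O(1/(\sqrt d\log^2d))$&converges to a unique fixed point\\
Theorem~\ref{thm:transition}&$d^{-1/2+\eta}\le h\le h_0$&can have two stable fixed points\\
\bottomrule
\end{tabular}
\caption{Long-time behavior on convex objectives, at a fixed condition number $\kappa\ge\kappa_0$.}
\label{tab}
\end{table}

\subsection{Proof sketches}
For Theorem~\ref{thm:gap}, we view MULA as MULD with an extra drift $u$. Such a drift raises the free energy by at most $\frac14\int\E|u|^2$. By shifting trajectories, we can also replace the law at the start of a unit time interval by any nearby law, at a cost quadratic in $W_2$. Choosing that law by a short overdamped flow gives a contraction.

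For Theorem~\ref{thm:unique}, any error that does not vanish at $\pi$ would leave another floor. We therefore approximate the \emph{difference} $\mu_t-\pi$, with an error proportional to its recent size. The approximation solves the linear kinetic equation at $\mu_*$, forced by the change in the mean field. The work done by this force cancels against the change in the Bregman divergence of $F$, and the remaining feedback term has a good sign by convexity.

Theorem~\ref{thm:transition} uses two effects of freezing the force. To first order, freezing replaces the friction $1$ by $1-\frac h2\nabla^2U$ and leaves the noise unchanged.

First, in an asymmetric periodic potential this produces a current of order $h$. We place such a potential along a closed curve of length much larger than $1/h$, wound into a ball whose radius is a small power of $1/h$. The mean field sets the orientation of the periodic potential, and hence the direction of the current. The current then moves mass in the direction that sustains the mean field.

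Second, the algorithm overheats a $d$-dimensional Gaussian, whose typical radius grows by order $h\sqrt d$. We switch the curve on only at this larger radius. The true Gibbs measures almost never reach it, so they keep a universal log-Sobolev constant. The algorithm spends nearly all its time there.

\subsection{Discussion of the stepsize results}
Table~\ref{tab} summarizes the results. Let $h_*(d,\kappa)$ be the supremum of those $\bar h$ such that MULA has a unique fixed point for every $h\le\bar h$ and every $F$ satisfying Assumptions~\ref{as:convex}--\ref{as:lsi}. Theorems~\ref{thm:unique} and~\ref{thm:transition} give
\[
h_*(d,\kappa)=d^{-1/2+o(1)}\qquad\text{as }d\to\infty,\text{ for each fixed }\kappa\ge\kappa_0 .
\]
The scale $d^{-1/2}$ is already needed for accuracy in total variation, even for Gaussians. One might have expected larger steps to cost only a bias. Theorem~\ref{thm:transition} shows that a bounded Lipschitz statistic can then depend on the initialization forever.

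Theorem~\ref{thm:gap} gives $\G\le\epsilon^2$ after $\tO(\kappa^{3/2}d^{1/2}/\epsilon)$ steps. This matches the count of \cite{Zhang} for linear objectives. It also matches the count of \cite{Kook}, where the underdamped algorithm is used inside a proximal sampler.

\section{Applications}\label{sec:app}
\subsection{Training mean-field neural networks}
Let $F(\rho)=\frac1n\sum_i\ell_i(\rho(\phi_i))+\frac{\lambda'}2\rho(|x|^2)$, where $\phi_i(x)$ is the output of neuron $x$ on the $i$th input. Suppose the $\phi_i$ and their first two derivatives are bounded, and the $\ell_i$ are convex with Lipschitz derivatives. Assumptions~\ref{as:convex}--\ref{as:lsi} then hold for every $\lambda'>0$, the last by the Holley--Stroock principle. Under \eqref{eq:h}, the predictions of a wide network trained by N-ULA therefore have a limit that does not depend on the initialization. The objective \eqref{eq:F} is a network with one data point and a specially designed neuron and regularizer. There the initialization decides the sign of the prediction.

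\subsection{MMD and KSD minimization}
These objectives are quadratic in $\rho$ with a positive semidefinite kernel. Theorem~\ref{thm:unique} applies under the kernel conditions of \cite{SWN,FW}. Being quadratic does not by itself prevent the transition. If $\ell(t)$ is replaced by $t^2/2$ in \eqref{eq:F}, the kernel is $\phi(x)\phi(x')$, and MULA still has two fixed points with $\pm\pi_\pm(\phi)>1$ (Appendix~\ref{app:end}).

\section{Discussion}
Convexity gives MULA a single limit up to stepsizes of order $d^{-1/2+o(1)}$, and in the worst case no further. Several questions remain. We have not optimized the powers of $\kappa$ in \eqref{eq:h}, and Corollary~\ref{cor:particles} gives no rate in $N$. The counterexample is constructed for the purpose. We do not know whether standard activations with quadratic regularization show the same effect, and we do not claim that it explains the instability seen in the experiments of \cite{FW}. It would also be interesting to find the threshold for second-order splitting schemes.

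\appendix
\section{Helpful lemmas}
By \cite[Lemmas 4.1 and 4.2]{CLRW} and Talagrand's inequality \cite{OV}, the minimizer exists, is unique, satisfies $\mu_*=\hat\mu_*$, and
\begin{equation}\label{eq:sandwich}
\frac1{2\kappa}W_2^2(\mu,\mu_*)\le\KL(\mu\|\mu_*)\le\G(\mu)\le\KL(\mu\|\hat\mu).
\end{equation}
Integrating Assumption~\ref{as:smooth} along a segment and using convexity gives
\begin{equation}\label{eq:breg}
0\le F(\rho')-F(\rho)-(\rho'-\rho)(U_\rho)\le\tfrac12W_1^2(\rho,\rho').
\end{equation}
Consequently, whenever $\G(\mu)<\infty$,
\begin{equation}\label{eq:freeze}
\G(\nu)-\G(\mu)\le\KL(\nu\|\hat\mu)-\KL(\mu\|\hat\mu)+\tfrac12W_1^2(\nu^X,\mu^X).
\end{equation}
We use Girsanov's theorem in the following standard form.

\begin{lemma}[Girsanov]\label{lem:girs}
Let $\nabla U$ be Lipschitz and let $\mu_U\propto e^{-U-|v|^2/2}$ be a probability measure. Suppose $\dd x=v\,\dd t$ and $\dd v=(-v-\nabla U(x)+u_t)\dd t+\sqrt2\,\dd\mathrm B$, with $u$ adapted and initial law $\mu_0$. Then the relative entropy of the path law on $[0,t]$, with respect to the stationary process with $u=0$, is at most $\KL(\mu_0\|\mu_U)+\frac14\int_0^t\E|u_s|^2\dd s$.
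\end{lemma}

In the next two lemmas, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_*)$, with Hilbert--Schmidt norms for matrices. Let $P_t$ be the semigroup generated by
\[
\cL_*=v\cdot\nabla_x-\nabla U_*\cdot\nabla_v+\Delta_v-v\cdot\nabla_v,
\]
and let $P_t^\dagger$ be its adjoint. We compute with smooth data. Only the Hessian bound and the Poincar\'e constant of $U_*$ enter, so the general case follows by mollification.

\begin{lemma}[Smoothing]\label{lem:smooth}
For $0<\tau\le1$,
\[
\int_0^\infty\|\nabla_vP_tf\|^2\dd t\le\|f\|^2,\qquad
\int_\tau^\infty\|\nabla\nabla_vP_tf\|^2\dd t\le\frac{C}{\tau^3}\|f\|^2,\qquad
\|P_\tau f-f\|^2\le C\tau\|\nabla f\|^2 .
\]
\end{lemma}
\begin{proof}
Put $p=\nabla_vP_tf$, $q=\nabla_xP_tf$ and $H=\nabla^2U_*$. We have $\frac{\dd}{\dd t}\|P_tf\|^2=-2\|p\|^2$, which gives the first bound. Moreover,
\begin{align*}
\tfrac{\dd}{\dd t}\|p\|^2&=-2\|\nabla_vp\|^2+2\langle p,q\rangle-2\|p\|^2,\qquad
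\tfrac{\dd}{\dd t}\|q\|^2=-2\|\nabla_vq\|^2-2\langle q,Hp\rangle,\\
\tfrac{\dd}{\dd t}\langle p,q\rangle&=-2\langle\nabla_vp,\nabla_vq\rangle+\|q\|^2-\langle p,q\rangle-\langle p,Hp\rangle .
\end{align*}
Let $r=\min(t,1)$. The functional $A\|P_tf\|^2+5r\|p\|^2-4r^2\langle p,q\rangle+r^3\|q\|^2$ is nonnegative. Its derivative is at most
\[
(C-2A)\|p\|^2+Cr\|p\|\|q\|-r^2\|q\|^2-cr^3\|\nabla\nabla_vP_tf\|^2 .
\]
Taking $A$ large gives the second bound. The same identities give $\|\nabla P_tf\|\le e^{2t}\|\nabla f\|$. Integration by parts gives $|\langle f,\cL_*g\rangle|\le3\|\nabla f\|\|\nabla g\|$. Hence
\[
\|P_\tau f-f\|^2\le2\langle f,f-P_\tau f\rangle=-2\int_0^\tau\langle f,\cL_*P_tf\rangle\dd t\le C\tau\|\nabla f\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Forced hypocoercivity]\label{lem:dms}
There are $\alpha=c/\kappa$ and a quadratic form $E$ on mean-zero functions, with $\frac14\|g\|^2\le E(g)\le\frac34\|g\|^2$, such that the following holds. Let $\phi_t(x)$ satisfy $|\nabla\phi_t|\le R$, and let $g_t=-\int_0^tP^\dagger_{t-s}(v\cdot\nabla\phi_s)\dd s$. Then $\|g_t\|^2\le tR^2$ and
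\[
\tfrac{\dd}{\dd t}E(g_t)\le-\alpha E(g_t)-\alpha\langle g_t,\phi_t\rangle-\langle g_t,v\cdot\nabla\phi_t\rangle .
\]
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{\dd}{\dd t}\|g\|^2=-\|\nabla_vg\|^2-\langle g,v\cdot\nabla\phi\rangle .
\end{equation}
Since $\langle g,v\cdot\nabla\phi\rangle=\langle\nabla_vg,\nabla\phi\rangle$, the right side is at most $R^2/4$. This proves the first claim.

Let $n,j,\Sigma$ be the Gaussian averages over $v$ of $g$, $vg$ and $(vv^{\mathsf T}-I)g$. By Hermite expansion, $\|j\|^2+\frac12\|\Sigma\|^2\le\|g-n\|^2\le\|\nabla_vg\|^2$. With $\nabla^*$ the adjoint of $\nabla$ in $L^2(\rho_*)$,
\[
\partial_tn=\nabla^*j,\qquad\partial_tj=-\nabla n-\nabla\phi-j+\nabla^*\Sigma .
\]
Solve $\nabla^*\nabla\psi=n$. The Poincar\'e inequality gives $\|\nabla\psi\|^2\le\kappa\|n\|^2$. Bochner's formula then gives $\|\nabla^2\psi\|^2\le\|n\|^2+\|\nabla\psi\|^2\le2\kappa\|n\|^2$. Also, $\nabla\partial_t\psi$ is the orthogonal projection of $j$ onto gradients. Therefore
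\begin{align*}
\tfrac{\dd}{\dd t}\langle j,\nabla\psi\rangle
&\le-\|n\|^2-\langle g,\phi\rangle-\langle j,\nabla\psi\rangle+\langle\Sigma,\nabla^2\psi\rangle+\|j\|^2\\
&\le-\tfrac34\|g\|^2-\langle g,\phi\rangle+C\kappa\|\nabla_vg\|^2 .
\end{align*}
Take $E(g)=\frac12\|g\|^2+\alpha\langle j,\nabla\psi\rangle$ with $c$ small, and combine this with \eqref{eq:energy}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
We prove a slightly more general statement.

\begin{lemma}\label{lem:gap}
Let $h\le c\kappa^{-1/2}$. Add to the velocity drift of MULA an adapted term of norm at most $\epsilon_0$, and let $\mu_t$ be the law at time $t$. For $t\ge2$,
\[
\G(\mu_t)\le Ce^{-ct/\kappa}W_2^2(\mu_0,\mu_*)+C\kappa(h^2d+\epsilon_0^2).
\]
The quantity $W_2^2(\mu_t,\mu_*)/\kappa$ obeys the same bound for all $t\ge0$.
\end{lemma}
\begin{proof}
Consider first any solution of MULD with an extra adapted, square integrable velocity drift $u$.

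\emph{Step 1: the cost of the drift.} We claim that for $s\le t$,
\begin{equation}\label{eq:cost}
\G(\mu_t)\le\G(\mu_s)+\frac14\int_s^t\E|u_r|^2\dd r .
\end{equation}
Assume $\G(\mu_s)<\infty$ and split $[s,t]$ into intervals $[r,r+\tau]$. On each, the position marginal moves by $O(\tau)$ in $W_1$. Lemma~\ref{lem:girs} with $U=U_{\mu_r^X}$ and data processing give
\[
\KL(\mu_{r+\tau}\|\hat\mu_r)\le\KL(\mu_r\|\hat\mu_r)+\frac14\int_r^{r+\tau}\E\big(|u|+O(\tau)\big)^2 .
\]
Insert this in \eqref{eq:freeze}, sum over the intervals, and let $\tau\to0$.

\emph{Step 2: changing the initial law.} Let $\nu\in\Ptwo$, and let $z_s+(\Delta x,\Delta v)\sim\nu$ be an optimal coupling. Let $p$ be the cubic on $[s,s+1]$ with $(p,\dot p)=(\Delta x,\Delta v)$ at $s$ and $(p,\dot p)=0$ at $s+1$, extended by zero. The process $z+(p,\dot p)$ has some laws $\tilde\mu_r$, and solves MULD with the extra drift
\[
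u+\ddot p+\dot p+\nabla U_{\tilde\mu_r^X}(x+p)-\nabla U_{\mu_r^X}(x).
\]
This differs from $u$ by at most $CW_2(\mu_s,\nu)$ in $L^2$, and only on $[s,s+1]$. By \eqref{eq:cost}, for $t\ge s+1$,
\begin{equation}\label{eq:shift}
\G(\mu_t)\le\G(\nu)+C_0W_2^2(\mu_s,\nu)+\frac12\int_s^t\E|u_r|^2\dd r,
\end{equation}
with $C_0$ universal.

\emph{Step 3: choosing $\nu$.} Suppose $\G(\mu_s)<\infty$. Run the overdamped Langevin diffusion on $\R^{2d}$ with target $\hat\mu_s$, from $\mu_s$, for time $\tau=1/(2C_0+1)$. Call the result $\nu$, and let $\Delta=\KL(\mu_s\|\hat\mu_s)-\KL(\nu\|\hat\mu_s)$. The LSI and \eqref{eq:sandwich} give $\Delta\ge(1-e^{-2\tau/\kappa})\G(\mu_s)$. The squared $W_2$-speed of this flow is at most its entropy dissipation \cite{OV}, so $W_2^2(\mu_s,\nu)\le\tau\Delta$. By \eqref{eq:freeze},
\begin{equation}\label{eq:choice}
\G(\nu)+C_0W_2^2(\mu_s,\nu)\le\G(\mu_s)-\Delta/2\le(1-c/\kappa)\G(\mu_s).
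\end{equation}

\emph{Step 4: the algorithm.} For the process in the lemma, $\E|u_t|^2\le8h^2\sup_{r\in[\underline t,t]}\E|v_r|^2+2\epsilon_0^2$. Synchronous coupling with the stationary MULD and Gr\"onwall's inequality give, for $t\le4$,
\[
W_2^2(\mu_t,\mu_*)\le CA,\qquad A:=W_2^2(\mu_0,\mu_*)+h^2d+\epsilon_0^2 .
\]
Fix a multiple $b\in[1,2]$ of $h$, and let $G_n$ be the supremum of $\G(\mu_t)$ over $[nb,(n+1)b]$. By \eqref{eq:shift} with $s=0$ and $\nu=\mu_*$, every $G_n$ with $n\ge1$ is finite, and $G_1\le CA$. Talagrand's inequality for the Gaussian velocity marginal gives $\E|v_t|^2\le2d+4\G(\mu_t)$. So \eqref{eq:shift} and \eqref{eq:choice} with $s=nb$ yield
\[
G_{n+1}\le(1-c/\kappa)G_n+Ch^2(d+G_n+G_{n+1})+C\epsilon_0^2 .
\]
Since $h^2\kappa$ is small, the terms $Ch^2G_n$ and $Ch^2G_{n+1}$ can be absorbed. Iterating and using \eqref{eq:sandwich} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}
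We fix the parameters in the following order. Let $\varepsilon=C_1\kappa h\sqrt d$. Here $C_1\ge1$ is so large that the bounds of Lemma~\ref{lem:gap}, with $\epsilon_0=0$ and $t=\infty$, imply $W_2\le\varepsilon/2$ and $\G\le\varepsilon^2$. Let $\delta=c_0\kappa^{-2}$, with $c_0$ a small universal constant chosen at the end. Let $T$ be the least multiple of $h$ above $C_2\kappa\Lambda^2$, with $C_2$ large in terms of $c_0$. Finally, take the constant in \eqref{eq:h} so small that
\begin{equation}\label{eq:small}
T\varepsilon+(hT)^{1/8}\le\delta .
\end{equation}
Until $c_0$ is chosen, generic constants do not depend on $c_0$ or $C_2$.

\subsection{Linear chains and existence of a fixed point}
Run the scheme with gradients $\nabla U_{\rho_k}(x_{kh})$, where the $\rho_k$ are prescribed and $W_1(\rho_k,\rho_*)\le\varepsilon$. We call its transition kernel $K$ from time $0$ to time $t$ \emph{admissible of length $t$}.

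Let $\bar z$ be the mean of $\mu_*$ and let $\cV(z)=W_2(\delta_z,\mu_*)\ge|z-\bar z|$. This function is $1$-Lipschitz, and $\mu_*(\cV^2)\le4\kappa d$ by the Poincar\'e inequality. For signed measures put
\[
\|\sigma\|_\beta=\int(1+\beta\cV)\,\dd|\sigma|,\qquad\beta=c/\sqrt{\kappa d}.
\]

\begin{lemma}[Forgetting]\label{lem:forget}
If $K$ is admissible of length $t$, then $K\cV^2\le C\kappa e^{-ct/\kappa}\cV^2+C\kappa d$. If $t\ge T$ and $\sigma$ has zero mass, then $\|\sigma K\|_\beta\le\beta\delta T^{-1/2}\|\sigma\|_\beta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gap} to the linear objective $\rho\mapsto\rho(U_*)$, with $\epsilon_0=\varepsilon$ and $\mu_0=\delta_z$. The $W_2$ bound gives the first claim. Together with Pinsker's inequality it gives, for $t\ge2$,
\[
\|\delta_zK-\mu_*\|_\beta\le Ce^{-ct/\kappa}\cV(z)+C\sqrt\kappa\,\varepsilon+C\beta\sqrt{\kappa d}.
\]
For $t\ge C\kappa\Lambda$ this is at most $\frac12(1+\beta\cV(z))$. Since $\sigma K=\int(\delta_zK-\mu_*)\sigma(\dd z)$, every such block halves $\|\sigma\|_\beta$. An interval of length at least $T$ splits into at least $cC_2\Lambda$ such blocks.
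\end{proof}

Let $\mathcal K$ be the $W_1$-closed convex hull of the laws $\mu_*K$, over admissible $K$ whose length is a multiple of $h$. Its second moments are bounded by Lemma~\ref{lem:forget}, so it is compact. Every admissible one-step kernel maps $\mathcal K$ into itself.

Given $\mu\in\mathcal K$, take one step with the mean field $\rho_*+\tau(\mu^X-\rho_*)$, where $\tau=\min(1,\varepsilon/W_1(\mu^X,\rho_*))$. This defines a continuous self-map of $\mathcal K$. By Schauder's theorem it has a fixed point $\pi$. For the corresponding $\tau$, the law $\pi$ is a fixed point of MULA for the objective $\tau^{-1}F(\rho_*+\tau(\rho-\rho_*))$. This objective satisfies the same assumptions and has the same minimizer. Lemma~\ref{lem:gap} gives $W_2(\pi,\mu_*)\le\varepsilon/2$, so $\tau=1$. Thus $\M\pi=\pi$, and $\G(\pi)\le C\kappa h^2d$.

\subsection{Linear response}
Let $\pi_t$ be the law at time $t$ of MULA started from $\pi$. It is $h$-periodic, and $\G(\pi_t)\le\varepsilon^2$. Let $\mu_t$ be any other solution. By Lemma~\ref{lem:gap}, $W_2(\mu_t,\mu_*)\le\varepsilon$ after a grid time
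\begin{equation}\label{eq:t0}
t_0\le T\log_2\big(2+W_2(\mu_0,\mu_*)/h\big).
\end{equation}
We move the time origin to $t_0$ and put
\[
\sigma_t=\mu_t-\pi_t,\qquad\phi_t=U_{\mu^X_{\underline t}}-U_{\pi^X},\qquad
R=\max_{kh\le3T}W_1(\mu^X_{kh},\pi^X)+T^{-1/2}\|\sigma_0\|_\beta .
\]
On $[0,3T]$ we have $|\nabla\phi_t|\le\min(R,2\varepsilon)$. Define $g_t$ from $\phi_t$ as in Lemma~\ref{lem:dms}.

\begin{lemma}[Relative error]\label{lem:response}
Let $f=v\cdot a(x)$ with $|a|\le1$, or let $f=f(x)$ be $\kappa^{-1/2}$-Lipschitz. Then
\[
|\sigma_t(f)-\langle g_t,f\rangle|\le C\delta R\qquad\text{for }t\in[T,3T].
\]
\end{lemma}
\begin{proof}
We may assume $\mu_*(f)=0$. Then $f$ is $1$-sub-Gaussian under $\mu_*$, by Herbst's argument in the second case. In both cases $|f-f(\bar z)|\le\cV$. Let $K$ be the admissible kernel generated by the flow $\mu$, so that
\begin{equation}\label{eq:split}
\sigma_t=\sigma_0K+(\pi K-\pi_t).
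\end{equation}
By Lemma~\ref{lem:forget}, $|\sigma_0K(f)|\le\delta R$.

Let $\mathbf P$ be the path law of MULA started from $\pi$. By Girsanov's theorem,
\begin{equation}\label{eq:girs}
(\pi K-\pi_t)(f)=\E_{\mathbf P}[f(z_t)(\mathcal E_t-1)],
\end{equation}
where $\mathcal E$ is the stochastic exponential of $M_t=-2^{-1/2}\int_0^t\nabla\phi_s(x_{\underline s})\cdot\dd\mathrm B_s$. We approximate this in three steps.

\emph{Linearization.} Since $\mathcal E-1-M=\int(\mathcal E-1)\dd M$, its norm in $L^2(\mathbf P)$ is at most $CT\varepsilon R$. The entropy inequality gives $\pi_t(f^2)\le C$. So replacing $\mathcal E_t-1$ by $M_t$ costs $CT\varepsilon R$.

\emph{Change of path law.} Let $\mathbf Q$ be the path law of the stationary MULD. Its Brownian motion $\mathrm B'$ is a function of the path, and $\sqrt2\,\dd(\mathrm B'-\mathrm B)=u\,\dd s$ with $u_s=\nabla U_*(x_s)-\nabla U_{\pi^X}(x_{\underline s})$. Here $\E_{\mathbf P}|u_s|^2\le C\varepsilon^2$. Define $M'$ like $M$, with $\mathrm B'$ in place of $\mathrm B$. Then
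\[
\|M_t-M'_t\|_{L^2(\mathbf P)}\le CT\varepsilon R,\qquad\KL(\mathbf P\|\mathbf Q)\le CT\varepsilon^2\le1,
\]
the latter by Lemma~\ref{lem:girs}. Under $\mathbf Q$, the variable $Y=f(z_t)M'_t/(R\sqrt T)$ is a product of two sub-Gaussian variables. Hence $\log\E_{\mathbf Q}e^{\theta(Y-\E_{\mathbf Q}Y)}\le C\theta^2$ for $|\theta|\le c$. The entropy inequality gives $|\E_{\mathbf P}Y-\E_{\mathbf Q}Y|\le C\sqrt T\varepsilon$. So \eqref{eq:girs} equals $\E_{\mathbf Q}[f(z_t)M'_t]$ up to $CT\varepsilon R$.

\emph{Unfreezing the position.} Under $\mathbf Q$ we have $f(z_t)=P_tf(z_0)+\sqrt2\int_0^t\nabla_vP_{t-s}f(z_s)\cdot\dd\mathrm B'_s$. Therefore
\[
\E_{\mathbf Q}[f(z_t)M'_t]=-\int_0^t\langle\nabla\phi_s,P_{s-\underline s}\nabla_vP_{t-s}f\rangle\,\dd s .
\]
Without the factor $P_{s-\underline s}$, this is exactly $\langle g_t,f\rangle$. Bound the difference by the first estimate of Lemma~\ref{lem:smooth} where $t-s\le\tau$, and by the other two elsewhere. The result is $CR(\tau^{1/2}+(hT)^{1/2}\tau^{-3/2})$. Take $\tau=(hT)^{1/4}$ and use \eqref{eq:small}.
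\end{proof}

\subsection{Contraction}
Define an interpolated Bregman divergence by
\[
\mathcal B_t=F(\mu^X_{\underline t})-F(\pi^X)-\sigma_{\underline t}(U_{\pi^X})+(\sigma_t-\sigma_{\underline t})(\phi_t).
\]
By \eqref{eq:breg}, $\mathcal B_t\le\sigma_t(\phi_t)$ for all $t$, and $0\le\mathcal B_t\le R^2$ at grid times. Between grid times, $\dot{\mathcal B}_t=\sigma_t(v\cdot\nabla\phi_t)$. At time $(k+1)h$ it jumps by at most $\frac12W_1^2(\mu^X_{(k+1)h},\mu^X_{kh})$.

To bound the jumps, let $f(x)$ be smooth and $1$-Lipschitz. Since $\pi_t$ is periodic, Lemmas~\ref{lem:response} and~\ref{lem:dms} give, on $[T,3T]$,
\[
(\mu_{(k+1)h}-\mu_{kh})(f)=\int_{kh}^{(k+1)h}\sigma_t(v\cdot\nabla f)\,\dd t\le Ch\sqrt T R .
\]
So each jump is at most $Ch^2TR^2\le Ch\delta R^2$.

Now let $H_t=E(g_t)+\mathcal B_t$. Between grid times in $[T,3T]$, the same two lemmas give
\[
\dot H_t\le-\alpha H_t+\alpha\big[\sigma_t(\phi_t)-\langle g_t,\phi_t\rangle\big]+\big[\sigma_t(v\cdot\nabla\phi_t)-\langle g_t,v\cdot\nabla\phi_t\rangle\big]\le-\alpha H_t+C\delta R^2 .
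\]
Also $H_T\le CTR^2$. At grid times $t\in[2T,3T]$ we conclude that
\[
\tfrac14\|g_t\|^2\le H_t\le CTe^{-\alpha T}R^2+C\kappa\delta R^2\le C\kappa\delta R^2 .
\]
By Lemma~\ref{lem:response} and the Poincar\'e inequality,
\begin{equation}\label{eq:contract}
W_1(\mu_t^X,\pi^X)\le\sqrt\kappa\,(\|g_t\|+C\delta R)\le C\sqrt{c_0}\,R .
\end{equation}

Let $a_n$ be the maximum of $W_1(\mu_t^X,\pi^X)$ over grid times in $[nT,(n+1)T]$, and let $b_n=T^{-1/2}\|\sigma_{nT}\|_\beta$. Everything above holds with the origin at $nT$. By \eqref{eq:girs} and Cauchy--Schwarz, the second term of \eqref{eq:split} has $\beta$-norm at most $C\sqrt T a_n$ during the $n$th interval. With Lemma~\ref{lem:forget} and \eqref{eq:contract}, this gives
\[
b_{n+1}\le\tfrac18b_n+Ca_n,\qquad a_{n+2}\le C\sqrt{c_0}\,(a_n+a_{n+1}+a_{n+2}+b_n).
\]
Initially $a_0,a_1,b_0\le C/\sqrt T$. For small $c_0$, induction yields $a_n+b_n\le C2^{-n}/\sqrt T$.

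By \eqref{eq:split} and Lemma~\ref{lem:forget}, on the $n$th interval we have
\[
\|\sigma_t\|_\TV\le C2^{-n},\qquad W_1(\mu_t,\pi_t)\le\beta^{-1}\|\sigma_t\|_\beta\le C\beta^{-1}\sqrt\kappa\,2^{-n}.
\]
Restoring the delay \eqref{eq:t0} gives both convergence claims. Uniqueness follows by taking $\mu_0$ to be any fixed point.\qed

\subsection{Proof of Corollary~\ref{cor:particles}}
Fix $n$ and condition on the particles at step $k$. Give each particle a copy with the same starting point and noise, driven by the mean fields of $\M^j\mu_k^N$. The copies are independent, and after $j$ steps the average of their laws is $\M^j\mu_k^N$.

By Assumption~\ref{as:smooth}, for $n$ steps both systems stay close to the noiseless particle system. The mean-square distance per particle is at most a constant $C_{n,d}$, whatever the starting points. Hence $\E W_2^2(\mu^N_{k+n},\M^n\mu^N_k)\le4C_{n,d}$. For large $n$, Lemma~\ref{lem:gap} gives $W_2(\M^n\mu,\mu_*)\le\frac12W_2(\mu,\mu_*)+1$. It follows that $\sup_{k,N}\E\,\mu_k^N(|z|^2)<\infty$.

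For independent variables with bounded average second moment, the expected $W_1$ distance between the empirical measure and the average law tends to zero uniformly. To see this, truncate to a ball and partition it into finitely many small cells. Applying this to the copies and using Gr\"onwall's inequality gives, for each $n$,
\[
\lim_{N\to\infty}\sup_k\E W_1(\mu^N_{k+n},\M^n\mu^N_k)=0 .
\]
Theorem~\ref{thm:unique}, Lemma~\ref{lem:gap} and the moment bound give $\sup_{k,N}\E W_1(\M^n\mu_k^N,\pi)\to0$ as $n\to\infty$. The triangle inequality finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:transition}}
\subsection{A periodic potential with a current}
Let $w(s)=w_0(s/l)$, where $w_0(t)=\sin t+\frac12\sin2t$. On $(\R/2\pi l\mathbb Z)\times\R$ consider
\[
\cL_\parallel=p\,\partial_s-w'\partial_p+\partial_p^2-p\,\partial_p,\qquad\nu\propto e^{-w(s)-p^2/2}.
\]
Let $\cS$ be the space of smooth functions that grow at most polynomially in $p$, together with all their derivatives.

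We use the following result \cite[Theorem 2.2]{LMS}. For Langevin dynamics on a torus, with a smooth potential and a diagonal mass matrix, the inverse of the generator preserves the mean-zero functions of this class. It follows that $\cL_\parallel-\theta$ is also invertible on $\cS$ for every $\theta>0$. Indeed, add a free particle of mass $1/\theta$, whose momentum $p_2$ is an eigenfunction with eigenvalue $-\theta$. Solve the Poisson equation for $fp_2$ and project onto $p_2$.

Let $\chi_0\in\cS$ solve $\cL_\parallel\chi_0=-p$, and put
\[
D=\nu(\partial_p\chi_0),\qquad J=\tfrac12\nu(w''p\,\partial_p\chi_0).
\]

\begin{lemma}\label{lem:ratchet}
We have $D>0$, and $J>0$ for all large $l$.
\end{lemma}
\begin{proof}
Integration by parts gives $D=\nu(p\chi_0)=\nu((\partial_p\chi_0)^2)$. If this vanished we would have $\partial_s\chi_0=-1$, contradicting periodicity.

For $J$, use the variable $t=s/l$, with primes now denoting $t$-derivatives, and put $\epsilon=1/l$. The function $\psi=t+\epsilon\chi_0$ solves $\cL_\parallel\psi=0$. Let $H_n(p)$ be the monic Hermite polynomials and let $\mathcal Da=a'-w_0'a$. The coefficient of $H_n$ in $\cL_\parallel\sum_ia_i(t)H_i$ is
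\[
\epsilon\big(a_{n-1}'+(n+1)\mathcal Da_{n+1}\big)-na_n .
\]
Define $\tilde\psi=\sum_{i=0}^4a_iH_i$ by
\[
a_1=A\epsilon e^{w_0},\quad a_3=\frac{\epsilon^2}6a_1'',\quad a_2=\frac\epsilon2(a_1'+3\mathcal Da_3),\quad a_4=\frac\epsilon4a_3',\quad a_0'=\frac{a_1}\epsilon-2\mathcal Da_2 .
\]
Choose $A$ so that $a_0'$ has average $1$. Then $A$ has a positive limit as $\epsilon\to0$, and $\psi-\tilde\psi$ is periodic.

The residual $\cL_\parallel\tilde\psi$ contains only $H_3$ and $H_5$, with coefficients $O(\epsilon^5)$. In particular its average over $p$ is zero. Since $\nu\big((\partial_p(\psi-\tilde\psi))^2\big)=\nu\big((\psi-\tilde\psi)\cL_\parallel\tilde\psi\big)$, the Gaussian Poincar\'e inequality gives $\|\partial_p(\psi-\tilde\psi)\|_{L^2(\nu)}=O(\epsilon^5)$. Thus $lJ=\nu(w_0''a_2)+O(\epsilon^5)$. Now
\[
e^{-w_0}a_2=\tfrac12A\epsilon^2w_0'+\tfrac14A\epsilon^4(w_0'''+2w_0'w_0'').
\]
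Over a period, $w_0'w_0''$ and $w_0''w_0'''$ integrate to zero, while $\int_0^{2\pi}w_0'(w_0'')^2=3\pi/2$. Hence
\[
lJ=\frac{3\pi A\epsilon^4}{4\int_0^{2\pi}e^{-w_0}}+O(\epsilon^5).\qedhere
\]
\end{proof}
Fix a universal $l\ge20$ with $J>0$.

\subsection{The objective}
Let $\lambda=1/100$, and fix a positive integer $m$ with $(m+2)\eta\ge22$. From now on $h\to0$. Constants in $O(\cdot)$ may depend on $m$ but never on $h$ or $d$, and $\tO$ hides powers of $\log(1/h)$. Put
\[
q=\lfloor h^{-1/(m+2)}\rfloor,\qquad\omega=\frac1{lq^{m+3}}\asymp\frac hq,\qquad a=\log^2(1/h).
\]

\paragraph{The curve.} In $\mathbb C^m=\R^{2m}$ let
\[
\Gamma(s)=r_0\big(e^{\mathrm iq^k\omega s}\big)_{k=0}^{m-1}=e^{s\Omega}\Gamma(0),
\]
where $r_0\asymp q^4$ is chosen so that $\tau=\Gamma'(0)$ is a unit vector. The matrix $\Omega$ is skew-symmetric with norm $O(q^{-4})$. The curve lies on the sphere of radius $r=\sqrt m\,r_0$. Its length $2\pi/\omega$ is a multiple of the period of $w$.

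Suppose $|\Gamma(s)-\Gamma(s')|\le r_0/q$. Then each angle $q^k\omega(s-s')$ is within $\pi/(2q)$ of $2\pi\mathbb Z$. Choose representatives with $|\omega(s-s')|\le\pi/(2q)$. By induction on $k$, all the angles have absolute value at most $\pi/(2q)$. Hence $|s-s'|\le\frac\pi2|\Gamma(s)-\Gamma(s')|$.

Let $\dist(y)$ be the distance from $y$ to the curve, and suppose $\dist(y)<5q^2$. By the last bound, all curve points within $5q^2$ of $y$ lie on one arc of length $O(q^2)$. On this arc $|y-\Gamma(s)|^2$ is strictly convex, because the curvature is $O(q^{-4})$. So the tube $\{\dist<5q^2\}$ has smooth coordinates
\[
y=e^{s\Omega}(\Gamma(0)+u),\qquad u\perp\tau,\quad|u|=\dist(y).
\]
With $j=1+\tau\cdot\Omega u$, we have there
\begin{equation}\label{eq:geom}
\nabla s=\frac{\Gamma'(s)}j,\qquad\nabla^2s=O(q^{-4}),\qquad\nabla^2\frac{\dist^2}2=I-\frac{\Gamma'\otimes\Gamma'}j,\qquad\|\nabla^2\dist\|_{\mathrm{op}}\le\frac1\dist .
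\end{equation}

\paragraph{The potentials.} Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $\Phi_1,\Phi_2$ on $[0,\infty)$ by $\Phi_i(0)=0$ and
\[
\Phi_1'(t)=\min(t,a)\,\zeta\big(t/(2q^2)\big),\qquad\Phi_2'(t)=(2r-|t-2r|)_+ .
\]
The first will attract $y$ to the curve. The second will cancel the quadratic confinement on the ball of radius $2r$. Put
\begin{align*}
W(y)&=\lambda\Phi_1(\dist)-\lambda\Phi_2(|y|)-\zeta(\dist/q^2)\frac{hJ}{\omega D}\cos\omega s,\\
\phi_0(y)&=\zeta(\dist/q^2)\big(w(s)+20\sin\omega s\big).
\end{align*}
Write $x=(y,y')\in\R^{2m}\times\R^n$, with $n=d-2m$ and $R_0=\sqrt{n/\lambda}$. The objective is \eqref{eq:F} with
\[
V(x)=\frac\lambda2|x|^2+\Theta(y')W(y),\qquad\phi(x)=\Theta(y')\phi_0(y),\qquad\Theta(y')=1-\zeta\Big(\frac{|y'|-R_0}{q^9}\Big).
\]
Clearly $|\phi|\le22$. Complex conjugation of $y$ sends $s$ to $-s$, so it preserves $V$ and changes the sign of $\phi$.

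\subsection{Verification of assumptions}
Convexity is clear. We have $W=O(q^8)$ and $\nabla W=O(q^4)$, while the first two derivatives of $\Theta$ are $O(q^{-9})$. With \eqref{eq:geom}, this shows that $\nabla V$ is $(5\lambda+o(1))$-Lipschitz. Likewise $|\nabla\phi|\le2/l+o(1)$ and $\|\nabla^2\phi\|_{\mathrm{op}}\le3/l^2+o(1)$. So $\nabla(V+\theta\phi)$ is $1$-Lipschitz for $|\theta|\le22$. Since $U_\rho=V+\ell'(\rho(\phi))\phi$, Assumption~\ref{as:smooth} holds with $\mathscr L=1$.

Assumption~\ref{as:lsi} follows from the next lemma, a perturbation argument in the spirit of \cite{AS}.

\begin{lemma}
For small $h$ and $|\theta|\le22$, the measure $\varrho\propto e^{-V-\theta\phi}$ satisfies an LSI with a universal constant.
\end{lemma}
\begin{proof}
Write $\varrho=e^{-B}\mathsf g/Z$, with $\mathsf g=\mathcal N(0,I/\lambda)$ and $B=\Theta(W+\theta\phi_0)$. The function $|B|+|\nabla B|^2$ is $O(q^8)$ and vanishes outside $A=\{|y'|\ge R_0+q^9\}$. Gaussian concentration gives $\mathsf g(A)\le e^{-\lambda q^{18}/2}$. In particular $Z=1+o(1)$.

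Let $\varrho(f^2)=1$, and put $g=fe^{-B/2}/\sqrt Z$ and $H=\mathsf g(g^2\log g^2)$. The entropy inequality gives $q^9\mathsf g(g^21_A)\le H+\log(1+e^{q^9}\mathsf g(A))$. Hence
\[
\mathsf g\big(g^2(|B|+|\nabla B|^2)\big)\le o(1)(H+1).
\]
The Gaussian LSI gives $H\le\frac4\lambda\varrho(|\nabla f|^2)+\frac1\lambda\mathsf g(g^2|\nabla B|^2)$. Also $\varrho(f^2\log f^2)=H+\mathsf g(g^2B)+\log Z$. Combining these three facts,
\[
\varrho(f^2\log f^2)\le\frac5\lambda\varrho(|\nabla f|^2)+\frac12 .
\]
If $\varrho(f\ne0)\le\frac12$, the left side is at least $\log2>\frac12$ by Jensen's inequality. Applying this to the positive and negative parts of a function about its median gives a universal Poincar\'e inequality. By Rothaus' lemma, a defective LSI and a Poincar\'e inequality imply an LSI whose constant depends only on theirs \cite[Proposition 5.1.3]{BGL}.
\end{proof}

\subsection{Localization of the stationary chain}
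Let $K_\theta$ be the Markov kernel \eqref{eq:step} with $b=\nabla(V+\theta\phi)(x)$. Write $b=\lambda(x-\Xi(x))$, where $\Xi$ is bounded. Eliminating $v$ from \eqref{eq:step}, the transfer function from $\Xi$ to $x$ is
\[
\frac{Q(\mathsf z)}{(\mathsf z-1)(\mathsf z-\varphi_2)+Q(\mathsf z)},\qquad Q(\mathsf z)=\lambda(\varphi_1\mathsf z+\varphi_0^2-\varphi_1\varphi_2).
\]
For small $h$, the polynomial $Q$ has positive coefficients. The poles are $1+he_\pm+O(h^2)\in(0,1)$, where $e_\pm<0$ are the real roots of $e^2+e+\lambda=0$. So the impulse response $(\alpha_i)$ is nonnegative. It sums to $1$, the value at $\mathsf z=1$.

Thus $K_\theta$ is a stable linear recursion with bounded continuous forcing, and it has an invariant law $\pi_\theta$ with all moments finite. Its transition density is positive, so $\pi_\theta$ is unique and attracts every initial law in total variation.

We now take $\theta=1$, write $\pi_+=\pi_1$, and run the chain in stationarity. Then
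\begin{equation}\label{eq:repr}
x_k=x_k^0+\sum_{i\ge1}\alpha_i\,\Xi(x_{k-i}),
\end{equation}
where $x^0=(y^0,y'^0)$ is the stationary Gaussian chain for the potential $\lambda|x|^2/2$. For one coordinate of that chain, stationarity of the three second moments in \eqref{eq:step} gives
\[
\E[xv]=O(h^2),\qquad(2-\lambda h)\E v^2=2+O(h^2),\qquad\lambda\E x^2=\E v^2+O(h^2).
\]
So the coordinates of $x^0$ are independent with variance $\lambda^{-1}(1+\lambda h/2+O(h^2))$.

From here on $v$ denotes the velocity of $y$ only. We call a quantity \emph{negligible} if it is $O(h^M)$ for every $M$.

\begin{lemma}\label{lem:local}
Under $\pi_+$, every moment of $(y,v)$ is at most polynomial in $1/h$. Outside an event of negligible probability, $\Theta(y')=1$, $|v|\le a/50$ and $\dist(y)\le0.6a$.
\end{lemma}
\begin{proof}
The $y'$-component of $\Xi$ is $O(1/q)$. By the variance above, $\E|y'^0|-R_0\ge ch\sqrt n-C\ge q^{10}$. Here we used $d\ge h^{-2-\eta}$ and the choice of $m$. Gaussian concentration and \eqref{eq:repr} give the claim about $\Theta$.

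The $y$-component of $\Xi$ has norm at most $2r$. Indeed, outside $\{\dist<4q^2\}$ only $\Phi_2$ contributes, and inside the norm is at most $r+O(q^2)$. By \eqref{eq:repr}, $|y|\le2r+|y^0|$. So $|y|\le2r+a/2$ outside a negligible event. When this holds and $\Theta=1$, the $y$-component of $b$ is
\begin{equation}\label{eq:force}
b_y=2\lambda(|y|-2r)_+\frac y{|y|}+\lambda\Phi_1'(\dist)\nabla\dist+b_1,\qquad|b_1|\le1_{\{\dist\le2q^2\}} .
\end{equation}
The first two terms have disjoint supports, so then $|b_y|\le\lambda a+1$. In all cases $|b_y|\le\lambda(4r+|y^0|)$, so $\E(|b_y|-\lambda a-1)_+$ is negligible. By \eqref{eq:step}, $v$ is a standard Gaussian plus a convex combination of past values of $-b_y$. This gives the moment bounds. It also gives $|v|\le2\lambda a=a/50$ outside a negligible event.

To bound $\dist(y)$, let $\xi=y+v$. During one step, $\xi_t=\xi_0-tb_y+\sqrt2\,\mathrm B_t$. Outside a negligible event, \eqref{eq:force} holds at $y_0$, $|\xi_t-y_0|\le a/40$, and $\dist(\xi_t)\le4r$. We claim that then, wherever $\dist$ is differentiable,
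\begin{equation}\label{eq:inward}
b_y\cdot\nabla\dist(\xi_t)\ge
\begin{cases}2,&a/4\le\dist(\xi_t)\le a/2,\\0,&\dist(\xi_t)>a/2.\end{cases}
\end{equation}
If $\dist(y_0)<4q^2$, then \eqref{eq:geom} gives $\nabla\dist(y_0)\cdot\nabla\dist(\xi_t)\ge\frac12$. The left side of \eqref{eq:inward} is then at least $\lambda a/10-1$ when $\dist(y_0)\le2q^2$, and nonnegative otherwise. If $\dist(y_0)\ge4q^2$, then $b_y$ is a nonnegative multiple of $y_0$ and vanishes unless $|y_0|>2r$. In that case $y_0\cdot(\xi_t-\Gamma(s))>0$ for every $s$. This proves \eqref{eq:inward}.

Let $f$ have a continuous derivative which vanishes on $[0,a/8]$, is linear on $[a/8,a/4]$, and satisfies
\[
f'(t)=e^{t-a/2}\ \text{ on }[a/4,a/2],\qquad f'(t)=\big(a/(2t)\big)^{2m}\ \text{ for }t\ge a/2 .
\]
The function $f\circ\dist$ is a minimum of radial $C^{1,1}$ functions. Hence $\Delta(f\circ\dist)\le f''(\dist)+(2m-1)f'(\dist)/\dist$ in distributions. Test this against the Gaussian conditional density of $\xi_t$. Since $\xi_h$ and $\xi_0$ have the same law,
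\[
0\le\frac1h\int_0^h\E\Big[f''(\dist)+\frac{2m-1}{\dist}f'(\dist)-f'(\dist)\,b_y\cdot\nabla\dist\Big]\dd t,
\]
with $\dist$ and $\nabla\dist$ evaluated at $\xi_t$. The exceptional event contributes a negligible amount. Off that event, the integrand is $O(e^{-a/4})$ where $\dist<a/4$, which is negligible. By \eqref{eq:inward}, it is nonpositive where $a/4\le\dist\le a/2$, and at most $-(4r)^{-2m-1}$ where $\dist>a/2$. Since $r$ is polynomial in $1/h$, the time average of $\mathbb P(\dist(\xi_t)>a/2)$ is negligible. The claim about $\dist(y_0)$ follows.
\end{proof}

\subsection{The stationary law along the curve}
Work in the region $\mathcal R=\{\dist(y)<a,\ |v|<2a\}$ and put $\vartheta=\omega s$. When $\Theta=1$, the potential acting on $y$ in $\mathcal R$ is
\[
U^\circ=\frac\lambda2|u|^2+w(s)+S(s),\qquad S(s)=-\frac{hJ}{\omega D}\cos\vartheta+20\sin\vartheta .
\]
Note that $S'=h(J/D)\sin\vartheta+O(h/q)$. Let $\cL^\circ$ be the Langevin generator for $U^\circ$.

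\paragraph{A stationarity identity.} Call $f(y,v)$ \emph{tame} if, on $\mathcal R$, it is smooth, is at most polynomial in $1/h$, and has each derivative of positive order bounded by $\tO(1)$. We extend all functions by zero outside $\mathcal R$. We claim that for tame $f$,
\begin{equation}\label{eq:stat}
\pi_+\Big(\cL^\circ f+\frac h2(\nabla^2U^\circ v)\cdot\nabla_vf\Big)=\tO(h^2).
\end{equation}
Start from a point satisfying the bounds of Lemma~\ref{lem:local}. One step is a diffusion with generator $\cL'=\cL^\circ+(\nabla U^\circ(y)-\nabla U^\circ(y_0))\cdot\nabla_v$, and it leaves $\mathcal R$ with negligible probability. The expected increment of $f$ is therefore $h\cL'f+\frac{h^2}2\cL'^2f+\tO(h^3)$. At $y=y_0$,
\[
\cL'f=\cL^\circ f,\qquad\cL'^2f=(\cL^\circ)^2f+(\nabla^2U^\circ v)\cdot\nabla_vf .
\]
The increment has mean zero under $\pi_+$, and the other starting points contribute a negligible amount. In particular $\pi_+(\cL^\circ f)=\tO(h)$ for every tame $f$. Applying this to $\cL^\circ f$ removes the term $(\cL^\circ)^2f$ and proves \eqref{eq:stat}.

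\paragraph{An almost harmonic coordinate.} Write $e^{-s\Omega}v=P=p\tau+p^\perp$ with $p^\perp\perp\tau$. Then $\dot s=p/j$ and $\dot u=P-\dot s(\tau+\Omega u)$. Let $\cL$ be the generator for $U^\circ-S$, so that $\cL^\circ=\cL-j^{-1}S'\partial_p$. In these coordinates $j\cL=\cL_\parallel+\cL_\perp+\cL_1$, where
\begin{align*}
\cL_\perp&=p^\perp\cdot\nabla_u-(\lambda u+p^\perp)\cdot\nabla_{p^\perp}+\Delta_{p^\perp},\\
\cL_1&=\big((j-1)P-p\,\Omega u\big)\cdot\nabla_u-\big(p\,\Omega P+(j-1)\lambda u\big)\cdot\nabla_P+(j-1)(\Delta_P-P\cdot\nabla_P).
\end{align*}
Let $\mathcal A$ be the space of polynomials in $(u,p^\perp)$ with coefficients in $\cS$. Let $\bar\nu$ be the probability measure proportional to $e^{-w-\lambda|u|^2/2-|P|^2/2}$. We need two facts.

First, $\bar\nu(\cL_1f)=0$ for $f\in\mathcal A$. This is clear for the last term of $\cL_1$. The first two terms form a vector field that preserves $\lambda|u|^2+|P|^2$ and has divergence $\tau\cdot\Omega P-\tau\cdot\Omega P=0$.

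Second, $\cL_0=\cL_\parallel+\cL_\perp$ is invertible on the mean-zero elements of $\mathcal A$. Indeed, $\cL_\perp$ kills constants and preserves the mean-zero polynomials of bounded degree. On the latter its eigenvalues are nonempty sums of $e_+$ and $e_-$, hence real and negative. In a triangular basis, the equation $\cL_0f=g$ reduces to finitely many inversions of $\cL_\parallel$ and $\cL_\parallel-\theta$ with $\theta>0$.

We may therefore define $\chi_{i+1}=-\cL_0^{-1}\cL_1\chi_i$ and $\chi=\chi_0+\dots+\chi_m$. In an orthonormal basis that begins with $\tau$, the operator $\cL_0$ does not depend on $h$, and $\cL_1$ is linear in $\Omega$. So $\chi_i$ is a combination of fixed elements of $\mathcal A$ with weights $O(q^{-4i})$. Since $j\cL s=p$, the sum telescopes on $\mathcal R$:
\begin{equation}\label{eq:harm}
j\cL(s+\chi)=\cL_1\chi_m=\tO(q^{-4m-4})=\tO(h/q).
\end{equation}

\paragraph{The balance of forces.} Let $\Psi$ be a trigonometric polynomial, and take the tame function
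\[
f=\omega^{-1}\Psi(\vartheta)+\Psi'(\vartheta)\chi .
\]
By \eqref{eq:harm}, $\cL f=\tO(h/q)$. Using also \eqref{eq:geom} and $\chi=\chi_0+\tO(q^{-4})$, we get
\begin{align*}
\cL^\circ f&=-h\frac JD\sin\vartheta\;\Psi'(\vartheta)\,\partial_p\chi_0+\tO(h/q),\\
(\nabla^2U^\circ v)\cdot\nabla_vf&=\Psi'(\vartheta)\,w''p\,\partial_p\chi_0+\tO(1/q).
\end{align*}
Dividing \eqref{eq:stat} by $h$ gives
\begin{equation}\label{eq:balance}
\pi_+\Big(\Psi'(\vartheta)\Big[\tfrac12w''p\,\partial_p\chi_0-\frac JD\sin\vartheta\;\partial_p\chi_0\Big]\Big)=o(1).
\end{equation}
Next we average the fast variables. Let $g\in\cS$ and let $H$ be a trigonometric polynomial. Applying \eqref{eq:stat} to $H(\vartheta)\cL_\parallel^{-1}(g-\nu(g))$ gives $\pi_+\big(H(\vartheta)(g-\nu(g))\big)=o(1)$. By the definitions of $J$ and $D$, and since $J\neq0$, \eqref{eq:balance} becomes
\[
\pi_+\big(\Psi'(\vartheta)(1-\sin\vartheta)\big)=o(1).
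\]
Choose $\Psi'=\cos2\vartheta-4\sin\vartheta$. Then
\[
\Psi'(\vartheta)(1-\sin\vartheta)=1-5\sin\vartheta+2\sin^2\vartheta\,(1+\sin\vartheta)\ge1-5\sin\vartheta .
\]
So $\pi_+(\sin\vartheta)\ge\frac15-o(1)$. Since $|w|\le\frac32$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:final}
\pi_+(\phi)\ge4-\tfrac32-o(1)\ge2 .
\end{equation}

\subsection{Completion of the proof}\label{app:end}
Whenever $\mu(\phi)\ge1$ we have $\ell'(\mu(\phi))=1$, and so $\M\mu=\mu K_1$. By \eqref{eq:final}, $\pi_+$ is a fixed point. Its mirror image $\pi_-$ is another. The minimizer is unique, hence symmetric, so $\mu_*(\phi)=0$. This proves part 1.

If $\|\mu-\pi_+\|_\TV\le1/44$, then $\mu(\phi)\ge1$. The kernel $K_1$ does not increase the total variation distance to $\pi_+$. By induction $\M^k\mu=\mu K_1^k$, which converges to $\pi_+$. This proves part 2.

Start N-ULA from $\pi_+^{\otimes N}$. It coincides with $N$ independent stationary $K_1$-chains until the empirical mean of $\phi$ first drops below $1$. For the independent chains, Hoeffding's inequality bounds the probability of this at any given step by $\exp(-2N/44^2)$. A union bound proves part 3. The statements for $\pi_-$ follow by symmetry.\qed

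\paragraph{The quadratic loss.} For $\ell(t)=t^2/2$ we have $|\ell'(\rho(\phi))|\le22$, so the assumptions were verified above. The laws $\pi_\theta$ with $|\theta|\le22$ are tight, and each is the unique invariant law of a Feller kernel that depends continuously on $\theta$. Hence $\theta\mapsto\pi_\theta(\phi)-\theta$ is continuous. It is positive at $\theta=1$ by \eqref{eq:final}, and nonpositive at $\theta=22$. At a zero $\theta\in(1,22]$, the law $\pi_\theta$ and its mirror image are distinct fixed points of MULA.

\end{document}
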